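# Random Strings over Polynomial Alphabets Are Determined by Traces of Constant Length

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $k$-deck of a string records how often each string of length $k$ occurs in it as a subsequence. It is what can be learned from an unlimited supply of traces of length $k$. For worst-case strings, the value of $k$ needed for reconstruction does not depend on the alphabet. We ask how large the alphabet must be for a uniformly random string $x\in[\sigma]^n$ to be determined by its $k$-deck when $k$ is constant. For every fixed $k\ge 3$, we show that the threshold is $\sigma=n^{1/k}$ up to a polylogarithmic factor. In contrast, the 2-deck fails for every $2\le\sigma=o(n)$. It follows that polynomially many traces reconstruct a random string over an alphabet of size $n^{\Omega(1)}$, even if each character survives with only inverse polynomial probability. The results are information theoretic; we do not give an efficient algorithm.

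## 1 Introduction

In trace reconstruction [4], an unknown string $x\in[\sigma]^n$ must be recovered from independent *traces*, each obtained by deleting every character with probability $p$. McGregor, Price, and Vorotnikova [11] studied two departures from the standard setting of binary strings and constant $p$. For random strings and small constant $p$, they used an alphabet of size $\Theta(\log n)$ to reduce the *number* of traces. For arbitrary strings, they showed that the *length* of the traces can be as small as $\Theta(\sqrt{n\log n})$.

Together these results suggest a question: does a larger alphabet allow a random string to be recovered from shorter traces? In particular, when is constant length enough?

The distribution of a trace of length $k$ is equivalent to the *$k$-deck* of $x$, the list of multiplicities of its subsequences of length $k$. For constant $k$ the deck has $O(\sigma^k\log n)$ bits, so we need $\sigma=\Omega(n^{1/k})$. It is not clear that this should suffice. The entries of the deck are strongly dependent, and some local rearrangements of $x$ change none of them. Indeed, counting gives the wrong answer for $k=2$. We show that it gives essentially the right answer for every $k\geq 3$.

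**Previous Work.** For worst-case strings, the least sufficient $k$ is the same for all $\sigma\ge2$ [10]. It is $\exp(\Omega(\sqrt{\log n}))$ [7] and $O(\sqrt n)$ [9]; see also Scott [17]. Applying the upper bound to each pair of letters, as in [11, Lemma 1], gives $k=O(\sqrt{n/\sigma})$ for a random string with $\sigma\le n/\log n$. We know of no better published bound in our setting. Recent work treats structured classes of binary strings [2] and counts decks over fixed alphabets [12].

The closest analogue of our question concerns signature tensors of paths, which are a continuous version of decks [1]. Pfeffer, Seigal, and Sturmfels [15] showed that the third signature identifies a piecewise linear path with linearly independent steps, so with at most $\sigma$ steps in $\mathbb R^\sigma$. Our strings correspond to paths with unit coordinate steps, and there are nearly $\sigma^3$ of these steps when $k=3$.

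For constant $p$, sub-polynomially many traces suffice for random binary strings [8, 16], whereas a recent preprint shows that arbitrary strings need super-polynomially many [14]. Burudgunte, Valiant, and Wang [5] proved the worst-case upper bound $\exp((1-p)^{-7/3}\operatorname{polylog} n)$. None of these results gives a polynomial bound when $1-p$ is polynomially small.

**Our Results.** We say $x$ is *determined* by its $k$-deck if no other string of length $n$ has the same $k$-deck.

**Theorem 1.** *For every $k\ge3$ there is a constant $C$ such that the following holds for large $n$, any $\sigma\ge2$, and uniformly random $x\in[\sigma]^n$.*

*(a) The probability that $x$ is not determined by its $k$-deck is at most $(n/\sigma^k+n^{-1/k})\log^C n$.*

*(b) If $\sigma^k\le n/(4k^2)$, the probability that $x$ is determined by its $k$-deck is at most $\sigma^{-n/2}$.*

**Theorem 2.** *If $2\le\sigma=o(n)$, a uniformly random $x\in[\sigma]^n$ is determined by its 2-deck with probability $o(1)$.*

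Suppose $\sigma=n^{\alpha+o(1)}$, where $0<\alpha<1$ and $1/\alpha$ is not an integer. Then with probability $1-o(1)$, the shortest trace length that determines $x$ is exactly
$$\max\{3,\lceil 1/\alpha\rceil\}.$$
In Section 4 we show that polynomially many traces of this length suffice. The main work is the proof of Theorem 1(a).

## 2 Preliminaries and Terminology

Let $\#_w(u)$ be the number of occurrences of the word $w$ as a subsequence of $u$. Write $u\sim_k v$ if $\#_w(u)=\#_w(v)$ whenever $|w|\le k$. For strings of a common length at least $k$, this is equality of $k$-decks. The *projection* $u^A$ is obtained by deleting all letters outside $A$. The relation $\sim_k$ is preserved by projections and by maps between alphabets.

Fix a field $\mathbb F$ of prime order in $(n,2n]$. Linear algebra is over $\mathbb F$ unless stated otherwise. We use four standard facts.

1. *Pairs.* The positions of a letter $a$ are determined by the projections onto the pairs $\{a,b\}$ [11, Lemma 1].
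2. *Cancellation.* If $uv\sim_k u'v'$, then $u\sim_k u'$ if and only if $v\sim_k v'$. This follows by induction on $|w|$ from $\#_w(uv)=\sum_{w=w'w''}\#_{w'}(u)\#_{w''}(v)$.
3. *Power sums.* By Newton's identities, a multiset of $j\le k$ integers $z\in[0,n]$ is determined by the sums $\sum_z\binom zi\in\mathbb F$ for $i\le j$. Applying this to the positions of a letter, as in [9, 17], shows that if $u\ne v$ are strings over $\{a,b\}$ with $u\sim_j v$, then each letter occurs at least $j$ times.
4. *Odlyzko's bound* [13]. Suppose independent scalars $\xi_i$ take no value with probability above $\theta$, and the vectors $v_i$ have rank $d$. Then $\sum_i\xi_iv_i$ takes no value with probability above $\theta^d$.

**Notation.** Throughout, $k\ge3$ is fixed, $n$ is large, and $\ell=\lceil\log^2n\rceil$. Logarithms and the entropy $H$ are in base 2. Constants may depend on $k$, and $\tilde O$ hides a factor $\ell^{O(1)}$. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability $n^{-\omega(1)}$. We write $\in_R$ for a uniform choice, $\Delta$ for Hamming distance, $u_{(i,j]}$ for $u_{i+1}\dots u_j$, and $e_a$ for the basis vector of the letter $a$. The *count vector* of $u$ is $\sum_i e_{u_i}$.

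We need two anti-concentration lemmas.

**Lemma 1.** *Let $t\le n$. The count vector of $u\in_R[s]^t$ lies in a given affine subspace of dimension at most $s/2$ with probability at most $(3/4)^{\min(t,\lfloor s/4\rfloor)}$.*

*Proof.* By conditioning on surplus characters, assume $t\le s/4$. On the subspace, some set $S$ of at most $s/2$ coordinates determines the rest. Condition on the positions and values of the characters in $S$. If $j$ characters remain, they must form a prescribed multiset. This has probability at most $j!(2/s)^j\le2^{-j}$, and $E[2^{-j}]\le(3/4)^t$. □

For reals $d,h>0$, call a family of vectors *$(d,h)$-spread* if every subspace of dimension less than $d$ misses at least $h$ of its members.

**Lemma 2.** *Fix $j\ge1$. Let $M_1,\dots,M_N$ be $(d,h)$-spread over any field, and let $u\in_R[s]^N$ with $s\ge2^j$. Then*
$$\Pr\Big[\sum_{i_1<\dots<i_j}e_{u_{i_1}}\otimes\dots\otimes e_{u_{i_j}}\otimes M_{i_j}=0\Big]\le O(1)\cdot e^{-\Omega(\min(ds^j,\,h))}.$$

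*Proof.* We may assume $h$ is large. Split the alphabet into $A_1,A_2$ of sizes $\lceil s/2\rceil,\lfloor s/2\rfloor$. Given a subspace $W$ with $\dim W<ds/4$, call $i$ *free* if fewer than $s/4$ letters $a\in A_1$ have $e_a\otimes M_i\in W$. The vectors $M_i$ at the other indices span at most $4\dim W/s<d$ dimensions. So at least $h$ indices are free.

We build batches of independent vectors in $\lfloor h/6\rfloor$ rounds. Let $W$ be the span of the current batch. Choose a free index $1<i<N$ such that $u_{i-1},u_i,u_{i+1}$ are unexposed, and expose them. Such an index exists because each round rules out at most five indices. The round *succeeds* if
$$u_i\in A_1,\qquad u_{i-1},u_{i+1}\in A_2,\qquad e_{u_i}\otimes M_i\notin W.$$
In that case, add $e_{u_i}\otimes M_i$ to the batch. Start a new batch when the size reaches $ds/4$.

Each round succeeds with conditional probability at least $1/36$. So, except with probability $e^{-\Omega(h)}$, there are $h'=\Omega(h)$ successes. Put $d'=\min(ds,h')/8$. A subspace of dimension less than $d'$ contains at most half of each complete batch and at most $h'/8$ vectors of the incomplete one. Hence the collected vectors are $(d',h'/4)$-spread.

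Suppose $j\ge2$. For positions $i$ with $u_i\in A_2$, define
$$M'_i=\sum_{i'>i,\ u_{i'}\in A_1}e_{u_{i'}}\otimes M_{i'}.$$
The collected vectors are differences $M'_{i-1}-M'_{i+1}$ over disjoint pairs of indices, so $M'$ is also $(d',h'/4)$-spread. Condition on the positions and values of the characters in $A_1$, which fixes $M'$. In the sum in the lemma, project the first $j-1$ factors onto $A_2$ and the $j$th onto $A_1$. The bound now follows by induction, applied to $M'$ and $A_2$.

For $j=1$, generate $u_i$ by drawing two letters $a_i,a_i'$ and choosing one with a fair coin. Run the same process on these pairs, with success meaning $a_i\in A_1$, $a'_i\in A_2$, and $e_{a_i}\otimes M_i\notin W$. The first batch shows that the vectors $(e_{a_i}-e_{a_i'})\otimes M_i$ have rank $\Omega(\min(ds,h))$. Apply Odlyzko's bound to the coins. □

## 3 Average Case Reconstruction

In Sections 3.1–3.4 we assume
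$$n\ell^{C_0}\le\sigma^k\le n^{1+1/k},\tag{1}$$
where $C_0$ is a large constant that is chosen last. The exponents hidden by $\tilde O$ do not depend on $C_0$. Put $\varepsilon=n/\sigma^k$ and $r=n/\sigma$. Note that $r=\varepsilon\sigma^{k-1}\ge2\sigma^{k-2}$.

We give every character an additional *color* from $\Gamma=\{0,1,2,3\}^2$. Theorem 1(a) will follow from the next statement.

**Proposition 1.** *Assume (1). Let $\hat x,\hat y$ be jointly distributed strings, each uniform on $([\sigma]\times\Gamma)^n$, such that $\hat x\sim_k\hat y$ always holds. Let $x,y\in[\sigma]^n$ be obtained by erasing the colors. Then $\Pr[x\ne y]=\tilde O(\varepsilon)$.*

**Basic Idea.** We define a number $\rho_c$ that measures how much $x$ and $y$ disagree about the letter $c$, and prove two opposing estimates.

1. If $\rho_c$ is large, few colorings of the $c$'s in $x$ can be matched by a coloring of $y$. So $y$ reveals information about the colors, and $\sum_cE[\rho_c]$ is essentially at most $O(H(y\mid x))$.
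2. Given $x$, the letter $c$ can be inserted into $y$ using about $\rho_c$ bits. Once a small fraction of the alphabet is in place, the deck determines the remaining insertions almost for free. So $H(y\mid x)$ is essentially a small fraction of $\sum_cE[\rho_c]$.

Both quantities must therefore be small. This forces $x$ and $y$ to be close in Hamming distance, and we begin with that case.

### 3.1 Warmup: Nearby Strings

**Lemma 3.** *With probability $1-\tilde O(\varepsilon)$ over $x\in_R[\sigma]^n$, there is no $y\sim_kx$ with $1\le\Delta(x,y)\le\sigma/\ell^5$.*

*Proof.* Fix the set $J$ of positions where $x$ and $y$ differ, and the values of both strings on $J$. If $D=|J|$, there are at most $(n\sigma^2)^D$ choices. So we may discard events of probability $e^{-\Omega(D\ell)}$ over the remaining, common, characters.

Split the letters that occur on $J$ in neither string into $k$ nearly equal parts. For a part $K$ and a position $i$ with $x_i\in K$, let $M_i$ be the rational vector with entries
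$$\#_w(x_{(i,n]})-\#_w(y_{(i,n]}),$$
where $w$ ranges over words of length at most $k-1$ that avoid $K$. These vectors are fixed by the positions and values of the characters outside $K$. If $x\sim_ky$, then $\sum_ie_{x_i}\otimes M_i=0$. By Lemma 2 with $j=d=1$, we may assume that fewer than $D\ell$ of the $M_i$ are nonzero.

The set $J$ cuts the other positions into $D+1$ possibly empty stretches. Call a stretch *balanced* if the suffixes of $x$ and $y$ starting there are $\sim_{k-1}$. The first and last stretches are balanced. An unbalanced stretch has a witness $w$ that avoids some part $K$. By cancellation, $M_i\neq0$ at all $K$-positions of that stretch. By the Chernoff bound and a union bound, we may assume that every set of stretches of total length at least $4kD\ell$ has at least $D\ell$ positions from each part. So the unbalanced stretches have total length $O(D\ell)$.

Call the pieces between consecutive balanced stretches *blocks*. They cover $J$ and have total length $O(D\ell)$, and $x$ and $y$ are $\sim_{k-1}$ on each of them. A pair of letters is *active* in a block if the two projections onto it differ there. Both letters then occur at least $k-1$ times in the block. If the pair is active in no other block, they occur at least $k$ times, by cancellation. For $i\in J$, the letter $x_i$ belongs to an active pair, so it is repeated in its block.

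W.o.p., every interval of length $t\le\sigma$ has $O(t^2/\sigma+\ell)$ positions whose letter is repeated in it. This is because each new character is a repeat with conditional probability at most $t/\sigma$. Call a block *short* if its length is at most $\ell^5$, and *long* otherwise. The long blocks contain
$$O\big((D\ell)^2/\sigma+\ell\cdot D\ell/\ell^5\big)=O(D/\ell^3)$$
positions of $J$, and each short block contains $O(\ell)$. So there are $\Omega(D/\ell)$ short blocks.

An *$\{a,b\}$-window* is an interval of length at most $\ell^5$ in which $a$ and $b$ each occur at least $k-1$ times. Since $k\ge3$, the following all hold with probability $1-\tilde O(\varepsilon)$.

- No window contains both of its letters $k$ times. The failure probability is $\tilde O(n/\sigma^{2k-2})$.
- No pair has two disjoint windows. The failure probability is $\tilde O(n^2/\sigma^{4k-6})$.
- No letter belongs to the pairs of $\ell$ disjoint windows. The failure probability is at most $\sigma\cdot(\tilde O(n/\sigma^{2k-3}))^\ell$.

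By the first two properties, an active pair of a short block is also active in a long block. So one of its letters occurs in $x$ at a position of $J$ in a long block. There are $O(D/\ell^3)$ such letters. By the third property there are only $O(D/\ell^2)$ short blocks, a contradiction. □

### 3.2 Inserting One Letter

Fix a letter $c$. Call a string $u$ *sparse* if every interval of length at most $\ell^6$ contains at most $\ell/4$ copies of $c$. Let $Z(u)$ be the number of $i$ for which $u_{(i,i+\ell^5]}$, truncated at the end of $u$, contains either $k$ copies of $c$, or $k-1$ copies of $c$ and two copies of another letter. For $u\in_R[s]^N$ we have $E[Z(u)]=\tilde O(N/s^k)$.

The *prefix deck* of position $i$ is the vector $(\#_w(u_{(0,i-1]}))_{|w|\le k-1}$ over $\mathbb F$.

**Lemma 4.** *There is a constant $C_1$ with the following property. Let $\sqrt\sigma\le s\le\sigma$ and $s^{k-1}\le N\le\min(n,s^k/\ell^{C_1})$. Then w.o.p. $u\in_R[s]^N$ is sparse and satisfies:*

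*(i) At most $\ell Z(u)$ occurrences of $c$ take part in a linear dependency among the prefix decks of the occurrences of $c$.*

*(ii) At most $n^{3\ell Z(u)}$ sparse strings $u'\sim_ku$ have the same projection as $u$ onto $[s]\setminus\{c\}$.*

*Proof.* W.o.p., $u$ is sparse and has at most $2N/s$ copies of $c$. Let *gap* $g\in\{0,\dots,N\}$ be the place just after position $g$. Both parts concern vectors $\mu\in\mathbb F^{\{0,\dots,N\}}$ such that
$$\sum_g\mu_g\,\#_w(u_{(0,g]})=0\quad\text{for all words $w$ over $B$ with }|w|\le k-1.\tag{2}$$

In case (i), $B=[s]$ and $\mu$ is a dependency, supported on gaps that are followed by $c$.

In case (ii), $B=[s]\setminus\{c\}$. For each gap of $u^B$, take the number of $c$'s that $u$ places there minus the number that $u'$ places there. Assign this difference to the first corresponding gap of $u$. The resulting $\mu$ determines $u'$, and (2) says that $\#_{wc}(u)=\#_{wc}(u')$.

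It suffices to show that every such $\mu\ne0$ has support size $D\le\ell Z(u)$. For (i), we use here that some dependency involves all the relevant occurrences, because $|\mathbb F|>n$.

Note that $D\le4N/s$. Split the support into *clusters* wherever consecutive gaps are more than $\ell^4$ apart. By sparsity, a cluster has at most $\ell/2$ gaps and spans at most $\ell^5/2$ positions. So there are at least $2D/\ell$ clusters. For a cluster $\kappa$ with first gap $a$ and last gap $b$, and a word $w$ over $B$, put
$$L_\kappa[w]=\sum_{g\in\kappa}\mu_g\,\#_w(u_{(a,g]}).$$
The *order* of $\kappa$ is the least $|w|$ with $L_\kappa[w]\ne0$. We claim that at least half of the clusters have order at least $k-1$.

*Step 1: most suffix sums lie in small subspaces.* Split $[s]\setminus\{c\}$ into $k$ nearly equal parts. For a part $K$ and $0\le j\le k-2$, let $M_i^{K,j}$ be the vector with entries
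$$M_i[w]=\sum_{g\ge i}\mu_g\,\#_w(u_{(i,g]}),\qquad w\in(B\setminus K)^j.$$
It depends only on $\mu$ and on the positions and values of the characters outside $K$. It vanishes for $i=N+1$, and also for $i=0$ by (2).

Apply (2) to the words $w'w$ with $w'\in K^{k-1-j}$. This gives the equation in Lemma 2 for the string $u^K$, with $k-1-j$ letter factors. Set
$$d_j=D\ell/s^{k-1-j}.$$
For fixed $\mu$, the probability that (2) holds while the vectors $M_i^{K,j}$ at the $K$-positions are $(d_j,D\ell)$-spread is $e^{-\Omega(D\ell)}$. There are $n^{O(D)}$ choices of $\mu$. So w.o.p., for every solution $\mu$ there are subspaces $T^{K,j}$ of dimension less than $d_j$ that miss fewer than $D\ell$ of these vectors. Call the missed positions *bad*. There are at most $k^2D\ell$ in total.

*Step 2: few clusters have small order.* Call $\kappa$ *good* if, for every part $K$, each of the margins $(a-\ell^4/2,a]$ and $(b,b+\ell^4/2]$ contains either a $K$-position that is not bad or one of $0,N+1$. The margins are disjoint, and w.o.p. every interval of length $\ell$ in $u$ meets every part. So only $O(D/\ell^2)$ clusters are not good.

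Let $\kappa$ be good and have order $j\le k-2$. Choose a part $K$ avoided by some word of length $j$ on which $L_\kappa$ is nonzero. Choose $i,i'$ in the two margins as above. For $w\in(B\setminus K)^j$,
$$M_i[w]=L_\kappa[w]+\sum_{w=w'w''}\#_{w'}(u_{(i,i']})\,M_{i'}[w''].$$
Here we used that moving the starting point from $a$ to $i$ does not change $L_\kappa[w]$, since $L_\kappa$ vanishes on shorter words. So the restriction of $L_\kappa$ to $(B\setminus K)^j$ is a nonzero vector in
$$\sum_{j'\le j}\mathbb F^{(B\setminus K)^{j-j'}}\otimes T^{K,j'}.$$
This space has dimension less than $(j+1)d_j$. Since $d_0<1$, order $0$ is impossible.

For $j\ge1$, recall that a subspace of dimension $d$ projects injectively onto some $d$ coordinates. So there is a list of at most $k^2d_j$ words of length $j$ such that, for every good cluster of order $j$, one of them is a subsequence of $u_{(a,b]}$. The interval $(a,a+\ell^5]$ also contains a further copy of $c$. In case (i) this is $u_{b+1}$. In case (ii) it exists because the entries of $\mu$ on $\kappa$ sum to zero, so one of them is positive.

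W.o.p., each word of length $j$ occurs together with a further $c$ in only $\tilde O(N/s^{j+1})$ such intervals. This follows from the Chernoff bound on each residue class of $a$ modulo $\ell^5$, using $N\ge s^{j+1}$. So the number of good clusters of order $j$ is
$$\tilde O(d_jN/s^{j+1})=\tilde O(DN/s^k),$$
which is at most $D/\ell^2$ if $C_1$ is large. The claim follows.

*Step 3: clusters of large order are counted by $Z$.* Suppose $\kappa$ has order at least $k-1$. For $g\in\kappa$, let $z_g$ be the number of letters of $B$ in $u_{(a,g]}$. These numbers are distinct. Summing $L_\kappa[w]$ over all words of length $j$ gives
$$\sum_{g\in\kappa}\mu_g\binom{z_g}{j}=0\qquad(0\le j\le k-2).$$
In case (i), the Vandermonde determinant shows that $\kappa$ has at least $k$ gaps, each followed by $c$. In case (ii), the power sums fact shows that the positive entries of $\mu$ on $\kappa$ total at least $k-1$. This gives $k-1$ copies of $c$. Moreover, the letter $u_b\ne c$ is repeated in $u_{(a,b]}$, since otherwise $L_\kappa[u_b]=\mu_b\ne0$.

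In both cases $a$ is counted by $Z(u)$. Hence $D/\ell\le Z(u)$. □

### 3.3 From Colors to Matchings

The next lemma is deterministic. Given two families of vectors $v_1,\dots,v_q$ and $v'_1,\dots,v'_q$, call a $\Gamma$-coloring of the first family *compatible* if some coloring of the second has the same sum in every color class.

**Lemma 5.** *Suppose that in each family at most $b$ members take part in a linear dependency, and that a $2^{-\delta}$ fraction of the colorings is compatible. Put $\rho=26\delta+4b$. Then there is a matching between the families that leaves at most $\rho$ members of each unmatched, and a subspace $W$ spanned by at most $\rho$ of the vectors, such that every matched pair is linearly dependent modulo $W$.*

*Proof.* Let $G$ be the set of $j$ for which $v'_j$ takes part in no dependency. For $j\in G$, choose a linear functional $\phi_j$ that is $1$ on $v'_j$ and $0$ on the other members of the second family. Define the $G\times[q]$ matrix $L_{ji}=\phi_j(v_i)$.

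Write a coloring as $(\xi,\eta)$ with $\xi,\eta\in\{0,1,2,3\}^q$, and let $\circ$ denote the entrywise product. If $(\xi,\eta)$ has the same class sums as $(\xi',\eta')$, then $L$ maps $\xi,\eta,\xi\circ\eta$ to the restrictions of $\xi',\eta',\xi'\circ\eta'$ to $G$. So every compatible coloring satisfies
$$L(\xi\circ\eta)=L\xi\circ L\eta.\tag{3}$$

Let $t$ be the largest number for which there are a set $J$ of $t$ rows and disjoint sets $I,I'$ of $t$ columns with $L[J,I]$ and $L[J,I']$ both invertible. We bound $t$ by decoupling, as in Costello, Tao, and Vu [6]. Fix $\xi$ outside $I$ and $\eta$ outside $I'$ so that (3) still has probability at least $2^{-\delta}$. Draw two independent completions $\xi,\tilde\xi$ and two independent completions $\eta,\tilde\eta$. By two applications of Cauchy–Schwarz, all four combinations satisfy (3) with probability at least $2^{-4\delta}$. As $I$ and $I'$ are disjoint, the alternating sum of the four equations is
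$$L(\xi-\tilde\xi)\circ L(\eta-\tilde\eta)=0.$$
One factor must vanish in each row of $J$. By Odlyzko's bound this has probability at most $2^t4^{-t}$. Hence $t\le4\delta$.

Now take a row outside $J$. Subtract a combination of the rows in $J$ to make it vanish on $I$, and call the result $a$. Define $a'$ in the same way using $I'$. If $a_i\ne0$ and $a'_{i'}\ne0$ for distinct $i,i'\notin I\cup I'$, we could increase $t$. So one of $a,a'$ has at most one nonzero entry outside $I\cup I'$. It follows that $L=S+R$, where $S$ has at most one nonzero entry in each row, and the rows of $R$ lie in the sum of $\mathbb F^{I\cup I'}$ and the span of the rows in $J$. Thus $\operatorname{rank}R\le3t\le12\delta$.

Let $U$ be the span of both families. For a compatible coloring, $\sum_i\xi_iv_i$ lies in the span of the $v'_j$. Odlyzko's bound therefore gives $\dim U\le q+\delta$. The vectors $v_i-\sum_jL_{ji}v'_j$ lie in $U\cap\bigcap_{j\in G}\ker\phi_j$, which has dimension at most $\delta+b$. So the vectors $v_i-\sum_jS_{ji}v'_j$ span at most $13\delta+b$ dimensions.

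It follows that $S$ has at most $13\delta+2b=\rho/2$ zero columns. Since $S$ has at most $q$ nonzero entries, at most $\rho/2$ columns have two or more. The remaining columns define the matching. Choose a basis among the differences $v_i-S_{ji}v'_j$ of matched pairs, and let $W$ be spanned by both vectors of each chosen pair. □

We now turn to the strings $x,y$ of Proposition 1. Let $X_i\in\mathbb F^{1+\sigma}$ consist of a constant coordinate $1$ followed by the count vector of $x_{(0,i-1]}$. Let $X_i^A$ retain only the constant coordinate and the coordinates in $A$. Define $Y_i$ and $Y_i^A$ from $y$ in the same way. A space of order-$j$ tensors is *$\rho$-generated* if it is spanned by at most $\rho$ tensors of the form $V^{\otimes j}$.

**Definition 1.** *The discrepancy $\rho_c$ is the least integer $\rho$ for which there exist:*

1. *a matching between the occurrences of $c$ in $x$ and in $y$ that leaves at most $\rho$ unmatched in each string, and*
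2. *a $\rho$-generated subspace modulo which $X_i^{\otimes(k-1)}$ and $Y_{i'}^{\otimes(k-1)}$ are dependent for every matched pair $(i,i')$.*

We fix one such matching for each $c$.

**Lemma 6.** $\sum_cE[\rho_c]\le26\,H(y\mid x)+\tilde O(\varepsilon\sigma)$.

*Proof.* Apply Lemma 5 to the prefix decks of the occurrences of $c$ in $x$ and in $y$, and call its parameters $\delta_c,b_c$. Every monomial of degree at most $k-1$ in the letter counts is an integer combination of the counts $\#_w$ with $|w|\le k-1$. So one linear map takes the prefix decks to the tensors $X_i^{\otimes(k-1)}$ and $Y_{i'}^{\otimes(k-1)}$. Therefore $\rho_c\le26\delta_c+4b_c$. By Lemma 4(i), $E[b_c]=\tilde O(\varepsilon)$.

Let $\gamma\in\Gamma^n$ be the colors of $\hat x$. Since $\hat x\sim_k\hat y$, the restriction of $\gamma$ to each letter is compatible. Hence $H(\gamma\mid x,y)\le4n-\sum_cE[\delta_c]$, whereas $H(\gamma\mid x)=4n$. So
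$$\sum_cE[\delta_c]\le I(\gamma;y\mid x)\le H(y\mid x).\qquad\square$$

### 3.4 From Matchings to Short Descriptions

We first lower the tensor order in Definition 1 from $k-1$ to $1$. Each step divides the dimension of the subspace by nearly $\sigma$.

**Lemma 7.** *Fix $c$ and $A\subseteq[\sigma]$ with $|A|\le\sigma/\ell^k$. W.o.p., there is a subspace $T$ of dimension $\tilde O(\rho_c/\sigma^{k-2})$ such that $X_i^A$ and $Y_{i'}^A$ are dependent modulo $T$ for all but $\tilde O(\rho_c)$ matched pairs of occurrences of $c$.*

*Proof.* Choose $[\sigma]=A_{k-1}\supset\dots\supset A_1\supseteq A$ with $|A_{j-1}|=\lfloor|A_j|/\ell\rfloor$. Let $j\ge2$. Suppose that $(X_i^{A_j})^{\otimes j}$ and $(Y_{i'}^{A_j})^{\otimes j}$ are dependent modulo a $\rho$-generated subspace $W$ for all remaining pairs. We will discard $O(\rho\ell^2)$ pairs and obtain the same statement for $j-1$, with an $O(\rho/|A_j|)$-generated subspace. Iterating and then projecting onto $A$ proves the lemma.

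If $\rho=0$, the constant coordinate forces $X_i^{A_j}=Y_{i'}^{A_j}$, and there is nothing to do. So assume $\rho\ge1$.

Let $B=A_j\setminus A_{j-1}$. For a vector $V$, let $V_B$ be its coordinates in $B$, and let $V'=(V^{A_{j-1}})^{\otimes(j-1)}$. A coordinate projection takes $(V^{A_j})^{\otimes j}$ to $V_B\otimes V'$. Let $\bar W$ be the image of $W$. Call a two-dimensional subspace $\Pi$ *heavy* if
$$\dim\big(\bar W\cap(\mathbb F^B\otimes\Pi)\big)>|B|/2,$$
and *light* otherwise. Call position $i$ of $x$ *exceptional* if there are $V$ and $z\in\mathbb F^B$ such that $X_i'$ and $V'$ span a light plane and
$$(X_i)_B\otimes X'_i+z\otimes V'\in\bar W.$$

We claim that w.o.p., for all $\rho\ge1$ and all $\rho$-generated $W$, only $O(\rho\ell^2)$ occurrences of $c$ are exceptional. Condition on the positions and values of the characters outside $B$. This fixes every $X'_i$. W.o.p., every interval of length $\sigma$ has at least $|B|/2$ characters in $B$.

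Fix $W$, and fix $\rho\ell$ positions that exceed $\sigma$ and are more than $\sigma$ apart. At each of them, a choice of $V'$ confines $(X_i)_B$ to a subspace of dimension at most $|B|/2$. Expose the characters from left to right. By Lemma 1, each of the positions is exceptional with conditional probability at most
$$|\mathbb F|^{1+|A_{j-1}|}(3/4)^{\lfloor|B|/4\rfloor}\le e^{-|A_j|/20}.$$
There are at most $n^{\rho\ell}|\mathbb F|^{\rho(1+|A_j|)}$ choices of the positions and of $W$. So w.o.p. no such set of positions is entirely exceptional. The claim follows, since w.o.p. every interval of length $\sigma$ contains at most $\ell$ copies of $c$.

The claim also holds for $y$. Discard all pairs with an exceptional member. In a remaining pair, at least one member has a nonzero coefficient in the dependency modulo $W$. Since that member is not exceptional, $X'_i$ and $Y'_{i'}$ are either dependent or span a heavy plane.

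Among these heavy planes, choose a maximal family whose sum is direct. It has at most $2\rho/|B|$ members, because $\dim\bar W\le\rho$. Its sum is therefore $O(\rho/|A_j|)$-generated. By maximality, the sum meets each of these heavy planes nontrivially. So all remaining pairs are dependent modulo the sum. □

Next we show that few positions are lost by working modulo $T$. Let $Q_0,Q_1,\dots$ be the count vectors of the prefixes of $x^A$, each with a constant coordinate $1$. Every $X_i^A$ is one of these vectors. Call $Q_g$ *ambiguous* for $T$ if $Q_g\in T$, or if $Q_g\in T+\operatorname{span}(Q_{g'})$ for some $g'\ne g$.

**Lemma 8.** *Fix $A$ of size $s\ge1$ and $c\notin A$. W.o.p., for every subspace $T$, the vector $X_i^A$ is ambiguous for only $\tilde O((r/s+s)\dim T)$ occurrences $i$ of $c$.*

*Proof.* Let $t=\dim T$. If $t=0$, nothing is ambiguous. If $s\le4\ell t$, the bound holds because w.o.p. there are at most $2r$ occurrences. Otherwise, fix $T$ and put $\lambda=ts\ell$. There are only $|\mathbb F|^{t(s+1)}$ choices of $T$, so failure probability $O(\ell e^{-\lambda})$ is enough.

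Extend $x$ to an infinite random string, and consider $Q_0,\dots,Q_N$ with $N=\lceil2rs\rceil$. W.o.p. this list includes the original one. Call $g$ a *repeat* if $Q_g\in T+\operatorname{span}(Q_{g'})$ for some $g'<g$. Grouping the vectors outside $T$ into parallel classes modulo $T$ shows that the number of ambiguous vectors is at most one plus twice the number of repeats.

Condition on the first $g-\ell$ characters of $x^A$, if there are any. Each $g'\le g-\ell$ causes a repeat at $g$ with probability at most $(3/4)^\ell$, by Lemma 1. Each later $g'$ does so with probability at most $(t+1)/s$, because the $s$ possible values of $Q_g$ given $Q_{g-1}$ are linearly independent. So $g$ is a repeat with conditional probability at most $3\ell t/s$. Apply the Chernoff bound to each residue class modulo $\ell$. Except with probability $\ell e^{-\lambda}$, the number of ambiguous vectors is $R=O(\ell(rt+\lambda))$.

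The numbers of $c$'s in the gaps of $x^A$ are independent of each other and of $x^A$. Each is nonzero with probability $1/(s+1)$. So, except with probability $e^{-\lambda}$, only $O(R/s+\lambda)$ ambiguous gaps contain a $c$. Finally, w.o.p. no gap contains more than $\ell$ copies. □

**Lemma 9.** *For $1\le s\le\sigma/\ell^k$,*
$$H\big(y^{[s+1]}\mid y^{[s]},x\big)=\tilde O\big((E[\rho_{s+1}]+\varepsilon)(1+\varepsilon\sigma/s)\big).$$

*Proof.* Let $A=[s]$ and $c=s+1$. Suppose the conclusion of Lemma 7 holds, and that of Lemma 8 holds for both strings. Call a matched pair *useful* if $X_i^A$ and $Y_{i'}^A$ are dependent modulo $T$ and neither is ambiguous in its own string. We describe $y^{[s+1]}$ by giving:

- a basis of $T$;
- the occurrences of $c$ in $x$ that are not in useful pairs;
- the gaps of $y^A$ holding the occurrences of $c$ in $y$ that are not in useful pairs, with multiplicity.

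This is enough. For a useful pair, $Y_{i'}^A$ is the only prefix vector of $y^A$ that lies in $T+\operatorname{span}(X_i^A)$ but not in $T$. The length of the description is
$$\tilde O\big(\rho_c+(r/s+s)\rho_c/\sigma^{k-2}\big)=\tilde O\big(\rho_c(1+\varepsilon\sigma/s)\big).$$
Revealing $\rho_c$ first costs $H(\rho_c)=O(\log n)(\Pr[\rho_c\ne0]+1/n)=\tilde O(E[\rho_c]+\varepsilon)$. The failure of Lemma 7 or 8 contributes $n^{-\omega(1)}$. □

*Proof of Proposition 1.* Apply a common random permutation of $[\sigma]$ to both strings. This preserves the hypotheses and makes $E[\rho_c]$ equal to the same value $\bar\rho$ for all $c$. Let $s_0=\lfloor\sigma/\ell^{C_2}\rfloor$, where $C_2\ge k$ is a large constant and $C_0$ is large compared with $C_1$ and $C_2$. We reveal $y$ one letter at a time. The first letter costs nothing, and Lemma 9 covers the letters up to $s_0$.

For $s>s_0$, the string $u=y^{[s]}$ has length $N\in[rs/2,2rs]$ w.o.p., and it is uniform given $N$. Thus $N\ge s^{k-1}$ and $N/s^k\le2\varepsilon(\sigma/s_0)^{k-1}$, so Lemma 4 applies with $c=s$. The counts $\#_w(u)$ for $|w|\le k$ are known from $x$. Among the strings that satisfy the conclusion of Lemma 4, at most $n^{3\ell Z(u)}$ agree with these counts and with $y^{[s-1]}$. So the letter $s$ costs entropy $\tilde O(\varepsilon)(\sigma/s_0)^{k-1}$.

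Summing over all letters gives
$$H(y\mid x)\le\tilde O\big((\bar\rho+\varepsilon)(s_0+\varepsilon\sigma)\big)+\tilde O(\varepsilon\sigma)(\sigma/s_0)^{k-1},$$
where the hidden exponents depend on neither $C_0$ nor $C_2$. Choose these constants so that the first term is at most $\sigma(\bar\rho+\varepsilon)/52$. Lemma 6 then gives $\sigma\bar\rho\le\sigma\bar\rho/2+\tilde O(\varepsilon\sigma)$. Hence $\bar\rho=\tilde O(\varepsilon)$.

For any constant $C_3$, Markov's inequality gives $\sum_c\rho_c\le\sigma/\ell^{C_3}$ with probability $1-\tilde O(\varepsilon)$. Partition $[\sigma]$ into $O(\ell^k)$ sets of size at most $\sigma/\ell^k$, and apply Lemma 7 to each set and each $c$. If $C_3$ is large, every $T$ has dimension less than one and is therefore zero. So all but $\tilde O(\sum_c\rho_c)$ positions $i$ are matched to a position $i'$ with $X_i=Y_{i'}$. For these positions, $i=i'$ and $x_i=y_i$. Thus $\Delta(x,y)\le\sigma/\ell^5$ for large $C_3$, and Lemma 3 completes the proof. □

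### 3.5 General Alphabet Sizes

*Proof of Theorem 1(a).* If $\sigma>n^3$, all characters are distinct with probability at least $1-1/n$, and then the 2-deck determines $x$. Otherwise, let
$$\sigma_0=\big\lfloor\min\big(\sigma/64,\ n^{(k+1)/k^2}/2\big)\big\rfloor.$$
We may assume $\sigma_0^k\ge n\ell^{C_0}$, since the claimed bound is trivial otherwise. Then $\sigma_0$ satisfies (1) for every length in $[n/2,n]$, and $n/\sigma_0^k=O(n/\sigma^k+n^{-1/k})$.

Given $x$, draw $y$ uniformly from the strings with the same $k$-deck. Then $y$ is uniform. If $x$ is not determined, then $y\ne x$ with probability at least $1/2$. So it suffices to bound $\Pr[x\ne y]$.

Let $q=\lfloor\sigma/(16\sigma_0)\rfloor$. Choose three sets of $16\sigma_0q$ letters whose complements are disjoint. Every pair of letters lies in one of them, so it suffices to bound $\Pr[x^A\ne y^A]$ for each such set $A$. Condition on the common length of $x^A$ and $y^A$, which is at least $n/2$ w.o.p. Both projections remain uniform.

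Identify $A$ with $\mathbb Z_{\sigma_0}\times\Gamma\times[q]$. For any function $\phi:\Gamma\times[q]\to\mathbb Z_{\sigma_0}$, the map
$$(a,\gamma,b)\mapsto(a+\phi(\gamma,b),\gamma)$$
preserves uniformity and $\sim_k$. By Proposition 1, the two strings of values $a+\phi(\gamma,b)$ agree except with probability $\tilde O(n/\sigma_0^k)$. Apply this to $\phi=0$ and to each of the $O(k)$ base-$\sigma_0$ digits of an enumeration of $\Gamma\times[q]$. Together these values determine the letter. □

### 3.6 Lower Bounds

*Proof of Theorem 1(b).* There are at most $n^{k\sigma^k}$ decks, and so at most this many determined strings. If $\sigma\ge n^{1/(2k)}$, this number is at most $\sigma^{2k^2\sigma^k}\le\sigma^{n/2}$. Otherwise it is at most $n^{k\sqrt n}\le2^{n/2}$. □

*Proof of Theorem 2.* Suppose $x$ has disjoint substrings $ab$ and $ba$ with $a\ne b$. Exchanging them preserves the 2-deck, because the two changes to $\#_{ab}$ cancel, as do those to $\#_{ba}$.

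Choose $t=\lfloor n/4\rfloor$ disjoint substrings of length two in each half of $x$. Let $F$ count the ways of choosing one from each half so that they form such a pattern. Each choice works with probability $\theta=(\sigma-1)/\sigma^3$. Disjoint choices are independent. Two choices that share one substring both work with probability $(\sigma-1)/\sigma^5\le2\theta^2$. By Chebyshev's inequality,
$$\Pr[F=0]\le\frac1{t^2\theta}+\frac4t=O\Big(\frac{\sigma^2}{n^2}+\frac1n\Big)=o(1).\qquad\square$$

## 4 Reconstruction from Short Traces

As in [11], let $g(n,p,\sigma)$ be the number of traces needed to reconstruct $x\in_R[\sigma]^n$ with high probability, which here means $1-n^{-\Omega(1)}$. To pass from decks to traces, we use the sampling argument of [11, Lemma 12]; see also [3].

**Corollary 1.** *Fix $\alpha>0$ and let $k=\max\{3,\lfloor1/\alpha\rfloor+1\}$. If $\sigma\ge n^{\alpha-o(1)}$, then $x\in_R[\sigma]^n$ can be reconstructed with high probability from $O(n^{2k}\log n)$ uniformly random subsequences of length $k$. Moreover, for every $p<1$,*
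$$g(n,p,\sigma)=O\big((n/(1-p))^{2k}\log n\big).$$
*If $\sigma=n^{\alpha+o(1)}$, $\alpha<1$, and $1/\alpha$ is not an integer, then no number of subsequences of length less than $k$ gives success probability above $1/2+o(1)$.*

*Proof.* Let $|w|=k$. A random subsequence of length $k$ equals $w$ with probability $\#_w(x)/\binom nk$. Similarly, for a trace $y$, the quantity $\#_w(y)/(1-p)^k$ has mean $\#_w(x)$ and lies in $[0,(n/(1-p))^k]$. By Hoeffding's inequality, the stated numbers of samples estimate $\#_w(x)$ to within $1/3$, except with probability $n^{-k-1}$. At most $n^k$ words occur in $x$, and the others are never observed. So rounding recovers the $k$-deck with high probability. Since $\alpha k>1$, Theorem 1(a) shows that the deck determines $x$ with high probability.

For the last statement, the distribution of the shorter subsequences depends only on the $(k-1)$-deck. With probability $1-o(1)$ this deck is shared by another, equally likely, string. This follows from Theorem 2 if $k=3$, and from Theorem 1(b) if $k>3$. □
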